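\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\F}{\mathbf{F}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\rrk}{\overline{\operatorname{rk}}\,}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\spi}{\mathrm{s}\pi}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Growth of Stable Primitivity Rank:\\ Fractional Values, Integral Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Puder found the exponential growth rate of the words of each primitivity rank $\pi$ in a free group, and used it to bound the spectrum of random graphs. We ask the same question about Wilton's stable primitivity rank $\spi$, an invariant which was conjectured to equal $\pi-1$ and is now known to take fractional values. We show that for $k\ge2$ and every real $0\le s\le k-1$, the words in $\F_k$ with $\spi\le s$ grow at rate exactly $\max\{\sqrt{2k-1},\,2\lfloor s\rfloor+1\}$. We also prove that Wilton's conjecture holds for almost every word of each primitivity rank.

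The growth rate is found, more generally, for closed walks, reduced or not, in any finite connected graph of rank at least two. As an application, we consider a random $n$-covering of such a graph, with random signs on its edges, acting on $r$-tuples for $r=n^{o(1)}$. Away from finitely many thresholds, we determine the exponent of the probability of a spectral outlier.
\end{abstract}

\section{Introduction}

\subsection*{Counting words in a free group}

Let $\F_k$ be the free group on $k\ge2$ generators. The \emph{primitivity rank} $\pi(w)$ is the least rank of a subgroup containing $w$ as a non-primitive element, or $\infty$ if there is none. It governs the expected number of fixed points of $w$ evaluated at random permutations \cite{PP15}. In his work on expansion of random graphs, Puder \cite[Thm.~8.2]{Pud15} proved that for $1\le m\le k$ the words with $\pi(w)=m$ have exponential growth rate
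\[
\max\{\sqrt{2k-1},\,2m-1\}.
\]
His upper bound enumerates the graphs of rank $m$ in which $w$ crosses every edge at least twice.

The stable version of $\pi$ allows several lifts of $w$ to share one graph. Let $\Omega$ be a finite connected graph with a basepoint $o$, and assume that $\F=\pi_1(\Omega,o)$ has rank $k\ge2$. The main example is the bouquet of $k$ loops. A \emph{core graph} is a finite graph, possibly disconnected, with all degrees at least $2$ and with an immersion to $\Omega$. For $w\neq1$, let $C_w\to\Omega$ be the cycle spelling the cyclic reduction of $w$.

\begin{defn}
A \emph{$w$-diagram of degree $d$} consists of a core graph $\Gamma$, a $d$-sheeted covering $P\to C_w$, and a map $P\to\Gamma$ over $\Omega$. This map must be injective on every fiber of $P\to C_w$, and must cover every edge of $\Gamma$ at least twice.
\end{defn}

The \emph{stable primitivity rank} $\spi(w)$ was introduced by Wilton \cite[Def.~10.6]{Wil24}; see also \cite{PS23}. It is the infimum of $-\chi(\Gamma)/d$ over the \emph{algebraic} $w$-diagrams. These are the diagrams in which no component of $\Gamma$ has a non-trivial free splitting of its fundamental group with all its curves from $P$ elliptic.\footnote{The usual definition does not list the double covering condition, and instead excludes components on which $P\to\Gamma$ is an isomorphism. Double covering then follows from algebraicity, as in \cite[Lemma~4.1]{Pud15}; see \cite[\S4]{PS23}.} We put $\spi(1)=-1$. All we use about this invariant is that, for $w\ne1$,
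\begin{equation}\label{eq:sandwich}
\inf_{w\text{-diagrams}}\frac{-\chi(\Gamma)}{d}\ \le\ \spi(w)\ \le\ \pi(w)-1 .
\end{equation}

Wilton conjectured that $\spi=\pi-1$. It is known that $\spi(w)<1$ if and only if $\pi(w)\le1$ \cite{HW16,LW17}, and that $\spi(w)\le1$ if and only if $\pi(w)\le2$ (see \cite[\S1.3.3]{TaS26}). Recently, Ta Shma \cite{TaS26} proved the conjecture for generic words, where $\pi=k$ \cite{Pud15,Kap21}. He also disproved it in general, by exhibiting a word with $\pi=3$ and $1<\spi<2$.

The distribution of $\spi$ is therefore a problem of its own. How many words have $\spi\le s$? Can the fractional values produce new growth rates between Puder's steps? We show that they cannot.

\begin{thm}\label{thm:bouquet}
Let $k\ge2$. For every real $0\le s\le k-1$,
\[
\lim_{t\to\infty}\bigl|\{w\in\F_k : |w|\le t,\ \spi(w)\le s\}\bigr|^{1/t}
=\max\bigl\{\sqrt{2k-1},\ 2\lfloor s\rfloor+1\bigr\}.
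\]
\end{thm}

For $s\le1$ and for $s=k-1$ this follows from the results above. For $1<s<k-1$, as far as we know, the only previous information was that these words are negligible \cite{TaS26}. Puder's enumeration does not apply, because the degree $d$ is unbounded and there are far more diagrams than words.

A statement about generic words says nothing about those of primitivity rank $m<k$, which are exponentially rare. Our second result treats each rank separately.

\begin{thm}\label{thm:typical}
Let $k\ge2$ and $1\le m\le k$. Among the words $w\in\F_k$ with $|w|\le t$ and $\pi(w)=m$, the proportion satisfying $\spi(w)=m-1$ tends to $1$ as $t\to\infty$.
\end{thm}

The case $m=k$ is Ta Shma's theorem, of which we obtain a different, short proof.

\subsection*{An arbitrary base graph}

We identify the elements of $\F=\pi_1(\Omega,o)$ with reduced closed paths at $o$. For $Y\subseteq\F$, let $W_t(Y)$ be the number of closed walks of length $t$ at $o$, backtracking allowed, that represent elements of $Y$. Put
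\[
\gr(Y)=\limsup_{t\to\infty}|\{w\in Y:|w|\le t\}|^{1/t},\qquad
\rho(Y)=\limsup_{t\to\infty}W_t(Y)^{1/t}.
\]
For a subgroup $H$, the number $\rho(H)$ is the spectral radius of the adjacency operator of the corresponding covering of $\Omega$. Define
\[
\gamma=\gr(\F),\qquad \gamma_m=\sup_{\rk H\le m}\gr(H),\qquad \rho_m=\sup_{\rk H\le m}\rho(H).
\]
For the bouquet and $1\le m\le k$ we have $\gamma_m=2m-1$, since a connected core graph of rank $m$ has degrees at most $2m$. By the cogrowth formula (see \cite[\S4.1]{Pud15}), $\rho_m$ then equals $2\sqrt{2k-1}$ if $2m-1\le\sqrt{2k-1}$, and $2m-1+\frac{2k-1}{2m-1}$ otherwise.

\begin{thm}\label{thm:general}
Let $\Omega$ be a finite connected graph of rank at least $2$, let $s\ge0$ be real, and put $m=\lfloor s\rfloor+1$. If $Y$ is either $\{w:\spi(w)\le s\}$ or $\{w:\pi(w)\le m\}$, then
\[
\gr(Y)=\max\{\sqrt\gamma,\ \gamma_m\}\qquad\text{and}\qquad\rho(Y)=\rho_m .
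\]
\end{thm}

For walks of primitivity rank $m$ in a general $\Omega$, Puder proved the bound $(2m-1)\rho_0$ and asked for the exact rate \cite[Thm.~4.11 and \S9]{Pud15}. Theorem \ref{thm:general} gives it for rank at most $m$, and hence for rank exactly $m$ whenever $\rho_m>\rho_{m-1}$. This part of the theorem is close in spirit to recent spectral estimates of Parraud \cite{Par26}. Its main content is the statement about $\spi$.

\subsection*{Random coverings acting on tuples}

Diagrams of degree $r$ appear when the trace method is applied to $r$-tuples. Let $G$ be a random $n$-covering of $\Omega$, given by independent uniform permutations, and give its edges independent uniform signs. Let $G^{(r)}$ be the graph whose vertices are the $r$-tuples of distinct vertices of $G$ above a common vertex of $\Omega$, and whose edges are the $r$-tuples of distinct edges above a common edge. It is a covering of $\Omega$ of degree
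\[
N=n(n-1)\cdots(n-r+1).
\]
The sign of an edge of $G^{(r)}$ is the product of its $r$ signs. Let $A_r$ be the signed adjacency operator. Its spectrum is the new spectrum of the $2$-covering of $G^{(r)}$ defined by the signs.

\begin{thm}\label{thm:spectral}
Let $\Omega$ be a finite connected graph of rank $k\ge2$, let $1\le m<k$, and suppose that $\rho_m<x<\rho_{m+1}$. If $1\le r=n^{o(1)}$, then as $n\to\infty$,
\[
\Pr\bigl[\|A_r\|>x\bigr]=N^{-m+o(1)}.
\]
\end{thm}

For $r=1$ and without signs, staircases of this kind were proved by Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV} for the bouquet, following Friedman \cite{Fri08}, and by Parraud \cite{Par26} for general base graphs. Cassidy \cite{Cas24} proved a near-optimal spectral gap for the unsigned action on $r$-tuples with $r$ growing. Theorem \ref{thm:spectral} gives the exponent on every step for growing $r$. The signs are essential to our proof.

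\section{Overview of the Proof}

Fix $s<m$, and consider a $w$-diagram with $-\chi(\Gamma)\le sd$.

\subsection*{Step I: Almost invariant sets}

Suppose that each path in some family of closed paths nearly preserves one set of at least $d$ vertices of $\Gamma$. A theorem of Jaikin-Zapirain implies that the whole family lies in a subgroup of rank at most $m$ (Section \ref{sec:prelim}). This is the source of the integer part in Theorem \ref{thm:bouquet}.

\subsection*{Step II: Paths with many lifts}

We show that the paths with $d$ lifts near the branch vertices of $\Gamma$ grow at rate at most $\gamma_m$, uniformly in $\Gamma$ and $d$ (Section \ref{sec:lifts}). A sequence of counterexamples would give a stationary process of large entropy. Step I, applied to the return paths of this process, confines it to a graph of rank at most $m$.

\subsection*{Step III: Encoding the word without the diagram}

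We cut $w$ into windows (Section \ref{sec:count}). The windows that occur more than once cost at most $\sqrt\gamma$ per letter on average. A window that occurs only once has all its lifts near branch vertices, so it costs at most $\gamma_m$ per letter. We record only a short list of paths obtained from $\Gamma$, and never $\Gamma$ itself. Measuring length by the Green function then gives the count of non-reduced walks.

\subsection*{Step IV: The trace method}

The argument needs the bound $sd$ only for small subgraphs of $\Gamma$. This lets us discard the rare coverings which contain a small dense subgraph, and prove Theorem \ref{thm:spectral} (Section \ref{sec:spectral}).

\medskip
Theorem \ref{thm:typical} needs an exact inequality, which is proved by a separate argument in Section \ref{sec:typical}.

\section{Preliminaries: Core Graphs and Compressed Subgroups}\label{sec:prelim}

\subsection{Core graphs}

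A lift of a path to a core graph is determined by its position at any one time. A \emph{branch vertex} is a vertex of degree at least $3$. Since $\sum_v(\deg v-2)=-2\chi(\Gamma)$, the set $B$ of branch vertices satisfies
\begin{equation}\label{eq:branch}
|B|\le-2\chi(\Gamma),\qquad \sum_{v\in B}\deg v\le-6\chi(\Gamma).
\end{equation}
The branch vertices cut the components of $\Gamma$, other than circles, into \emph{arcs}.

For a free group put $\rrk H=\max\{\rk H-1,0\}$. For a graph, $\rrk$ is the sum of this quantity over the fundamental groups of the components. It does not increase on passing to a subgraph. For a finite graph it equals $-\chi$ of the largest core subgraph, which may be empty.

\begin{defn}
A core graph $\Gamma$ with a number $d>0$, or a diagram of degree $d$ on $\Gamma$, is \emph{$(C,K,s)$-sparse} if $-\chi(\Gamma)\le Cd$ and every core subgraph $\Gamma'$ with at most $Kd$ edges has $-\chi(\Gamma')\le sd$.

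A set $Y\subseteq\F$ is \emph{$m$-sparse} if there are constants $C>0$ and $0\le s<m$, and a function $K(t)\to\infty$, such that every $1\ne w\in Y$ has a $(C,K(\|w\|),s)$-sparse diagram. Here $\|w\|$ is the length of $C_w$.
\end{defn}

If $s_0<m$, then $\{w:\spi(w)\le s_0\}$ is $m$-sparse: use \eqref{eq:sandwich} and any positive $C=s\in(s_0,m)$.

\subsection{Compressed subgroups}

A finitely generated $H\le\F$ is \emph{compressed} if it lies in no subgroup of smaller rank.

\begin{thm}[Jaikin-Zapirain {\cite[Cor.~1.2, Prop.~2.10, Cor.~1.5]{JZ24}}]\label{thm:JZ}
Let $H\le\F$ be finitely generated.
\begin{enumerate}
\item If $H$ is compressed, then for every finitely generated $U\le\F$,
\[
\sum_{UxH\in U\backslash\F/H}\rrk(U\cap xHx^{-1})\le\rrk U.
\]
\item Among the subgroups of minimal rank containing $H$, there is one, $\widetilde H$, that contains all the others.
\end{enumerate}
\end{thm}

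\begin{lem}\label{lem:basis}
If $Z\subseteq\F$ lies in no subgroup of rank at most $m$, then some $m+1$ elements of $Z$ generate a compressed subgroup of rank $m+1$.
\end{lem}

\begin{proof}
Suppose that $j\le m$ elements of $Z$ generate a compressed subgroup $H$ of rank $j$; we start with $j=0$. Since $\rk\widetilde H=j$, there is some $g\in Z\setminus\widetilde H$. Every subgroup of rank at most $j$ containing $H$ lies in $\widetilde H$, and so misses $g$. Hence $\langle H,g\rangle$ is compressed of rank $j+1$.
\end{proof}

The next lemma is a version, for partially invariant sets, of Jaikin-Zapirain's theorem on the stability of the compressed rank \cite[App.~C]{Sho26}.

\begin{lem}\label{lem:loops}
Let $g_0,\dots,g_m$ be closed paths at a vertex $v$ of $\Omega$ that generate a compressed subgroup $H\le\pi_1(\Omega,v)$ of rank $m+1$. Let $A$ be a set of vertices above $v$ in a core graph, and let $n_i$ be the number of lifts of $g_i$ that begin and end in $A$. Then the union of these lifts contains a core graph $\Gamma'$ with
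\[
-\chi(\Gamma')\ge n_0+\dots+n_m-|A|.
\]
\end{lem}

\begin{proof}
We may take $v=o$. Let $\Gamma_1$ be the union of $A$ and the lifts. Let $Q$ be the graph with vertex set $A$ and one edge for each lift, so that $-\chi(Q)=\sum n_i-|A|$.

A component of $\Gamma_1$ with fundamental group $U$ embeds in the covering of $\Omega$ with fiber $U\backslash\F$. The part of $Q$ coming from this component therefore embeds in the Schreier graph of the action of $H$ on $U\backslash\F$, with respect to the basis $g_0,\dots,g_m$. The components of this Schreier graph have fundamental groups $H\cap x^{-1}Ux$, one for each double coset. By Theorem \ref{thm:JZ}(1), this part of $Q$ has $-\chi\le\rrk U$. Summing over components gives $-\chi(Q)\le\rrk\Gamma_1$.
\end{proof}

\section{Counting Paths with Many Lifts}\label{sec:lifts}

The following proposition is the main step of the paper.

\begin{prop}\label{prop:lifts}
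Fix $m\ge1$, $0\le s<m$ and $C>0$. For each $j$ let $(\Gamma_j,d_j)$ be $(C,K_j,s)$-sparse, and let $S_j\subseteq V(\Gamma_j)$. Assume that $K_j\to\infty$, $R_j\to\infty$ and $|S_j|\le e^{o(R_j)}d_j$. Let $\cL_j$ be the set of reduced paths of length $R_j$ in $\Omega$ having at least $d_j$ lifts that begin in $S_j$. Then
\[
\limsup_{j\to\infty}|\cL_j|^{1/R_j}\le\gamma_m.
\]
\end{prop}

The passage below from finite families of paths to a stationary process is in the style of Furstenberg and Weiss \cite{FW03}. The ratio $|V(\Gamma_j)|/d_j$ may be unbounded. To obtain finite limits, we mark the steps at which most lifts sit at branch vertices.

\begin{proof}
We pass to subsequences freely. Assume that $\cL_j\ne\emptyset$ and $|\cL_j|^{1/R_j}\to\lambda$. Choose positive $\varepsilon_j\to0$ with $\log(|S_j|/d_j)=o(\varepsilon_jR_j)$. We often omit the index $j$.

\medskip\noindent\emph{Marking.}
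For a non-empty reduced path $u$, let $Su$ be the set of endpoints of its lifts that begin in $S$. An edge $e$ is a \emph{cheap continuation} of $u$ if $ue$ is reduced and $|Sue|\ge(1-\varepsilon)|Su|$.

Let $v=e_1\cdots e_R\in\cL$. Call step $i$ \emph{costly} if $i=1$, or if $e_i$ is not a cheap continuation of $e_1\cdots e_{i-1}$. As $|Sv|\ge d$, the number of costly steps is at most
\[
1+\varepsilon^{-1}\log(|S|/d)=o(R).
\]
\emph{Mark} step $i\ge2$ if $e_1\cdots e_{i-1}$ has at least two cheap continuations. In that case, all but a $2\varepsilon$-fraction of the vertices in $Se_1\cdots e_{i-1}$ admit both continuations as well as the reverse of $e_{i-1}$. These are branch vertices.

A \emph{marked path} is a reduced path together with a set of marked steps, possibly empty. A lift of it is \emph{admissible} if every marked step begins at a branch vertex. Let $f_j(u)$ be the number of admissible lifts of $u$ to $\Gamma_j$, beginning anywhere, divided by $d_j$. We may assume that $f_j(u)\to f(u)\in[0,\infty]$ for every marked path $u$. By \eqref{eq:branch},
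\begin{equation}\label{eq:finite}
f(u)\le2C\quad\text{if $u$ has a marked step.}
\end{equation}

Let $u=e_{a+1}\cdots e_{a+\ell}$ be a marked subpath of some $v\in\cL$, without costly steps. Consider its lifts from the set $Se_1\cdots e_a$, which has at least $d$ vertices. Each step loses at most an $\varepsilon$-fraction of this set, and each mark disqualifies at most a $2\varepsilon$-fraction. Hence $f_j(u)\ge1-3\ell\varepsilon_j$.

Now choose $v\in\cL_j$ and $a\in\{0,\dots,R_j-\ell\}$ uniformly at random. We may assume that for every $\ell$ the law of the marked path $e_{a+1}\cdots e_{a+\ell}$ converges. The limits are the marginals of a shift-invariant probability measure $\mu$ on bi-infinite marked paths. The probability of meeting a costly step tends to $0$, so
\begin{equation}\label{eq:support}
\mu[u]>0\ \Longrightarrow\ f(u)\ge1.
\end{equation}

\medskip\noindent\emph{Entropy.}
Fix $\ell$. Let $X_a$ be the symbol $*$ if none of the steps $a+1,\dots,a+\ell$ is marked or costly. Otherwise let $X_a$ be the path $e_{a+1}\cdots e_{a+\ell}$, with its marks forgotten.

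If $X_a=*$, each of these steps is the only cheap continuation of what precedes it. Hence, for each residue $b$ modulo $\ell$, the path $v$ is determined by the $X_a$ with $a\equiv b$ and by at most $2\ell$ edges at its ends. Write $\Ent$ for Shannon entropy. Summing over $b$ and using concavity gives
\[
\ell\log|\cL|\le\sum_a\Ent(X_a)+O(\ell^2)\le R\cdot\Ent(X)+O(\ell^2),
\]
where $X$ is $X_a$ for a random $a$. In the limit, $\ell\log\lambda\le\Ent(X_\infty)$. Here $X_\infty$ is obtained from a $\mu$-random path of length $\ell$: it is $*$ if there are no marks, and the underlying path otherwise.

If $\mu$-almost surely there are no marks, then $\lambda\le1\le\gamma_m$. Otherwise, condition $\mu$ on the invariant event that some step is marked. Let $\nu$ be the image of the conditioned measure under forgetting the marks. Outside this event $X_\infty$ is constant, and on it $X_\infty$ is determined by the underlying path and one bit. Thus
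\[
\ell\log\lambda\le2\log2+\Ent(\text{a $\nu$-random path of length }\ell),
\]
and $\nu$ has entropy rate at least $\log\lambda$.

Entropy rate is the average of the entropy rates of the ergodic components. We may therefore replace $\mu$ by an ergodic component with three properties: it has marks almost surely, it satisfies \eqref{eq:support}, and its unmarked image has entropy rate at least $\log\lambda$.

\medskip\noindent\emph{Return paths.}
Let $c=\inf\{f(u):\mu[u]>0\}$. By \eqref{eq:finite} and \eqref{eq:support}, $1\le c<\infty$. Fix a marked path $u$ with
\[
\mu[u]>0\qquad\text{and}\qquad f(u)<c+(m-s).
\]
Let $Z$ be the set of non-empty marked paths $g$ such that $gu$ begins with $u$ and $\mu[gu]>0$. They are reduced closed paths at the origin of $u$. We claim that, with marks forgotten, they all lie in a subgroup $H$ of rank at most $m$.

If not, take $g_0,\dots,g_m\in Z$ as in Lemma \ref{lem:basis}. Let $A$ be the set of initial vertices of the admissible lifts of $u$ to $\Gamma_j$, so $|A|=f_j(u)d_j$. Every admissible lift of $g_iu$ gives a lift of $g_i$ from $A$ to $A$. The union of all lifts of the $g_i$ from $A$ has at most $|A|\sum|g_i|=O(d_j)$ edges, which is less than $K_jd_j$ for large $j$. Lemma \ref{lem:loops} and sparsity now give, in the limit,
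\[
s\ \ge\ \sum_{i=0}^mf(g_iu)-f(u)\ >\ (m+1)c-c-(m-s)\ \ge\ s.
\]
This contradiction proves the claim.

By ergodicity, $u$ almost surely occurs infinitely often in both directions. So every path of positive measure is a subpath of an element of $Z$, and lifts to the finite Stallings graph of $H$. That graph has at most $(\gr(H)+o(1))^\ell$ reduced paths of length $\ell$. A change of basepoint does not affect growth rates, and we conclude that $\lambda\le\gr(H)\le\gamma_m$.
\end{proof}

\section{Counting Words}\label{sec:count}

\begin{thm}\label{thm:sparse}
Let $m\ge1$. Every $m$-sparse set $Y\subseteq\F$ satisfies $\gr(Y)\le\max\{\sqrt\gamma,\gamma_m\}$ and $\rho(Y)\le\rho_m$.
\end{thm}

\subsection{Reduced words}

Let $v$ be a cyclically reduced closed path of length $t$, and let $2\le L<t$. For $0\le a<t$, the \emph{window} $v_a$ is the subpath of length $L$ beginning at position $a$, read cyclically. Two windows with different indices \emph{match} if they are equal or inverse paths in $\Omega$. A window is \emph{single} if it matches no other. In a diagram of degree $d$, every window has $d$ distinct lifts to $\Gamma$ that come from $P$.

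\begin{claim}\label{claim:single}
Each of these lifts of a single window has a branch vertex in its interior.
\end{claim}

\begin{proof}
Suppose that such a lift of $v_a$ has none. Its first edge has a second preimage in $P$. Continuing along $P$ from there, we are forced to follow the same path in $\Gamma$ for $L$ steps. This second passage projects to a window, read forwards or backwards. It is not $v_a$ read forwards, by injectivity on fibers. It is not $v_a$ read backwards, since a non-empty reduced path differs from its inverse. So $v_a$ is not single.
\end{proof}

\begin{proof}[Proof of the first bound in Theorem \ref{thm:sparse}]
Put $\beta=\max\{\sqrt\gamma,\gamma_m\}$. Every non-trivial element of $\F$ has the reduced form $hvh^{-1}$ with $v$ cyclically reduced. There are at most $(\gamma+o(1))^\ell$ reduced paths $h$ of length $\ell$, and $\gamma\le\beta^2$. It therefore suffices to show that at most $(\beta+o(1))^t$ cyclically reduced paths $v$ of length $t$ have a $(C,K(t),s)$-sparse diagram.

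Set
\[
R=\lfloor\sqrt{\log t}\rfloor,\qquad L=R\lceil\log t\rceil.
\]
Fix such a diagram for each $v$, and let $S$ be the set of vertices within distance $L$ of a branch vertex. By \eqref{eq:branch}, $|S|\le8CLd=e^{o(R)}d$. The \emph{dictionary} of $v$ is the set of reduced paths of length $R$ with at least $d$ lifts beginning in $S$.

Apply Proposition \ref{prop:lifts} to a largest dictionary for each $t$. It shows that all dictionaries have at most $(\gamma_m+o(1))^R$ elements. By Claim \ref{claim:single}, every single window of $v$ is a concatenation of $L/R$ elements of its dictionary.

Call a window \emph{old} if it matches one of smaller index, and \emph{fresh} if it is neither single nor old. Each class of matching windows has exactly one fresh member and at least one old member. So there are no more fresh windows than old ones.

Discard the fewer than $L$ windows that wrap around the end of $v$, and sort the others by their index modulo $L$. In some residue class, the numbers of fresh, old and single windows satisfy $n_{\rm f}\le n_{\rm o}+1$. The windows of this class tile $v$, apart from fewer than $2L$ edges at its ends. In particular,
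\begin{equation}\label{eq:tiles}
(2n_{\rm f}+n_{\rm s})L\le t+L.
\end{equation}

We encode $v$ by the following data.
\begin{itemize}
\item The dictionary. There are $e^{O(R)}=t^{o(1)}$ paths of length $R$, so there are $e^{o(t)}$ choices.
\item The residue, the edges at the two ends, and the kind of each tile. Again there are $e^{o(t)}$ choices.
\item For each old tile, the index and direction of an earlier match. There are at most $(2t)^{t/L}=e^{o(t)}$ choices.
\item The fresh tiles, with at most $(\gamma+o(1))^{Ln_{\rm f}}$ choices.
\item The single tiles, with at most $(\gamma_m+o(1))^{Ln_{\rm s}}$ choices.
\end{itemize}
These data determine $v$ from left to right. An old tile that equals an earlier window is copied edge by edge, even if the two overlap. If it is the inverse of an earlier window, the two cannot overlap, because the overlap would be its own inverse. By \eqref{eq:tiles}, the number of encodings is at most $(\beta+o(1))^t$.
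\end{proof}

\subsection{Non-reduced words}

Assign positive lengths to the edges of $\Omega$, let $\len(w)$ be the resulting length of $w$, and put
\[
\delta(Y)=\limsup_{t\to\infty}\tfrac1t\log|\{w\in Y:\len(w)\le t\}|.
\]
Every $m$-sparse set satisfies
\begin{equation}\label{eq:metric}
\delta(Y)\le\max\Bigl\{\tfrac12\delta(\F),\ \sup_{\rk H\le m}\delta(H)\Bigr\}.
\end{equation}
For integer lengths, this is the bound just proved, applied to a subdivision of $\Omega$. Subdividing the diagrams shows that $Y$ is still $m$-sparse. Rational lengths follow by scaling. Real lengths follow by approximation, since changing all lengths by a factor of at most $1+\eta$ changes every exponent in \eqref{eq:metric} by at most that factor.

\begin{proof}[Proof of the second bound in Theorem \ref{thm:sparse}]
We use a form of the Green metric \cite{BB07}. Let $T$ be the universal covering tree of $\Omega$, with adjacency operator $A_T$, and let $\hat o$ be a vertex above $o$. Fix $z>\rho_m$. Then $z>\rho_0=\|A_T\|$, so the operator
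\[
\mathcal G=\sum_{t\ge0}z^{-t}A_T^{\,t}
\]
is bounded and positive definite, with positive entries. Hence, for $x\ne y$,
\[
\omega(x,y)=\frac{\mathcal G(x,y)}{\sqrt{\mathcal G(x,x)\mathcal G(y,y)}}\in(0,1).
\]

If $y$ lies between $x$ and $x'$, splitting walks at their first visit to $y$ gives $\mathcal G(x,x')=\mathcal G(x,y)\mathcal G(y,x')/\mathcal G(y,y)$. Thus $-\log\omega$ is additive along geodesics. It is also symmetric and $\F$-invariant, so it defines positive lengths on the edges of $\Omega$ with
\[
\mathcal G(\hat o,w\hat o)=\mathcal G(\hat o,\hat o)\,e^{-\len(w)}.
\]

A column of $\mathcal G$ is square-summable, so $\delta(\F)\le2$. If $\rk H\le m$, then
\[
\sum_{w\in H}\mathcal G(\hat o,w\hat o)=\sum_tz^{-t}W_t(H)<\infty,
\]
so $\delta(H)\le1$. By \eqref{eq:metric}, $\delta(Y)\le1$. Since $\len(w)=O(|w|)$, it follows that
\[
W_t(Y)\le z^t\sum_{w\in Y,\ |w|\le t}\mathcal G(\hat o,w\hat o)\le z^te^{o(t)}.
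\]
Now let $z$ decrease to $\rho_m$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:bouquet} and \ref{thm:general}}

Let $m=\lfloor s\rfloor+1$. The set $\{\spi\le s\}$ is $m$-sparse and contains $\{\pi\le m\}$. Theorem \ref{thm:sparse} therefore gives all the upper bounds.

The set $\{\pi\le m\}$ contains the distinct elements $u^2$ for $u\in\F$, so its growth rate is at least $\sqrt\gamma$. If $\rk H\le m$, it also contains the kernel $H'$ of $H\to H_1(H;\mathbb Z/2)$, since no element of $H'$ is primitive in $H$. The index of $H'$ in $H$ is finite, and appending fixed coset representatives shows that $\gr(H')=\gr(H)$ and $\rho(H')=\rho(H)$. This proves Theorem \ref{thm:general}.

For the bouquet, take $H=\F_m$. The same lower bounds then hold for the lower limit, which proves Theorem \ref{thm:bouquet}.\qed

\section{Completing the Proof for Random Coverings}\label{sec:spectral}

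We prove Theorem \ref{thm:spectral}. Note that $N=n^{r(1-o(1))}$. We use the standard fact that if $\Gamma$ is immersed in $\Omega$ and has $n^{o(1)}$ vertices and edges, then the expected number of its embeddings in $G$ over $\Omega$ is
\begin{equation}\label{eq:embed}
\frac{\prod_{v\in V(\Omega)}(n)_{\Gamma_v}}{\prod_{e\in E(\Omega)}(n)_{\Gamma_e}}=(1+o(1))\,n^{\chi(\Gamma)}.
\end{equation}
Here $(n)_a$ is the falling factorial, and $\Gamma_v,\Gamma_e$ are the sizes of the fibers.

\subsection{The upper bound}

As in \cite{MOP20}, we exclude small dense subgraphs of $G$ and then average over the signs.

Fix $0<s<m$ and put $M=r\sqrt{\log n}$. Let $\mathcal E$ be the event that $G$ has a core subgraph with at most $M$ edges and $-\chi>sr$. Up to isomorphism, there are at most $e^{O(M)}M^{4j}$ core graphs with at most $M$ edges and $-\chi=j$. Indeed, there are $e^{O(M)}$ choices for the circle components and for spanning trees of the other components, and at most $2j$ edges remain to be added. Since $e^{O(M)}=N^{o(1)}$, equation \eqref{eq:embed} gives
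\[
\Pr[\mathcal E]\le e^{O(M)}\sum_{j>sr}(M^4/n)^j\le N^{-s+o(1)}.
\]

Fix $z\in(\rho_m,x)$ and a constant $C_0$ with $(x/z)^{C_0}\ge e^{m+1}$. Let $t$ be the least even integer with $t\ge C_0\log N$, so $t=n^{o(1)}$. Put $C=1+C_0\log D$, where $D$ is the maximal degree of $\Omega$.

The average of $\operatorname{tr}A_r^t$ over the signs counts the closed walks of length $t$ in $G^{(r)}$ whose $r$ coordinates, taken together, cross every edge of $G$ an even number of times. Let $w$ be the element represented by the projection of such a walk to $\Omega$. Cyclic reduction removes crossings in pairs. So if $w\ne1$, the $r$ reduced coordinates form a $w$-diagram of degree $r$ on their union $\Gamma\subseteq G$. We distinguish two cases.

\emph{Walks with $w=1$ or $-\chi(\Gamma)\le Cr$.} Outside $\mathcal E$, the diagram is $(C,\sqrt{\log\|w\|},s)$-sparse, since $\|w\|\le t\le n$. The elements having such a diagram, together with $1$, form an $m$-sparse set that does not depend on $n$. Apply Theorem \ref{thm:sparse} at each vertex of $\Omega$. For large $n$ there are at most $z^t$ possible projections, and hence at most $Nz^t$ walks.

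\emph{Walks with $-\chi(\Gamma)>Cr$.} Fix the projection and the $r$ initial vertices of the lifts of its cyclic reduction. Expose these lifts one edge at a time. Call a newly exposed edge a \emph{coincidence} if it ends at an initial vertex or at a vertex already visited. The number of coincidences is $r-\chi(\Gamma)$.

Put $M'=r(t+1)$. There are at most $M'$ steps, and each is a coincidence with conditional probability at most $M'/(n-M')$. So the expected number of these walks is at most
\[
|V(\Omega)|\,D^t\,N\Bigl(\frac{M'^2}{n-M'}\Bigr)^{(C+1)r}=N^{-1+o(1)}.
\]

Since $\|A_r\|^t\le\operatorname{tr}A_r^t$, Markov's inequality gives
\[
\Pr[\|A_r\|>x]\le\Pr[\mathcal E]+\frac{Nz^t+1}{x^t}\le N^{-s+o(1)}+2N^{-m}.
\]
As $s<m$ was arbitrary, the upper bound follows.

\subsection{The lower bound}

Choose $H$ with $\rk H\le m+1$ and $\rho(H)>x$. It is non-trivial, because $x>\rho_0$. In the covering associated with $H$, choose a finite connected induced subgraph $\Delta$ that contains the core and has an eigenvalue larger than $x$. Let $\Delta^+$ be $\Delta$ together with all edges incident with it, and let $\Theta$ be the disjoint union of $r$ copies of $\Delta^+$. Then $\chi(\Theta)\ge-mr$.

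Let $X$ be the number of embeddings of $\Theta$ in $G$. The images of two embeddings can overlap in at most $(2r)^{O(r)}=N^{o(1)}$ patterns. Neither $\Theta$ nor the union of the two images has a tree component. By monotonicity of $\rrk$, the union therefore has Euler characteristic at most $\chi(\Theta)$. By \eqref{eq:embed},
\[
\Pr[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb E[X^2]}\ge N^{-o(1)}n^{\chi(\Theta)}\ge N^{-m-o(1)}.
\]

Given an embedding, all its signs are positive with probability $2^{-O(r)}=N^{-o(1)}$. In that case the diagonal copy of $\Delta$ is an induced subgraph of $G^{(r)}$ with positive signs, so $\|A_r\|>x$.\qed

\section{The Typical Word of a Given Primitivity Rank}\label{sec:typical}

In this section $\Omega$ is a bouquet, and we prove Theorem \ref{thm:typical}. The case $m=1$ is immediate from \eqref{eq:sandwich}, so assume that $2\le m\le k$. Given $L\ge2$, call an arc \emph{long} if it has at least $L$ edges, and \emph{short} otherwise.

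\begin{lem}\label{lem:test}
For every $q\ge2$ there is a constant $c_q$ with the following property. Let $\Gamma$ be a core graph over the bouquet of $q$ loops, with $a$ long arcs. Then there is a non-empty reduced word $u$ of length at most $c_q\log L$ such that
\[
-\chi(\Gamma)\ge(q-1)d'+a/3,
\]
where $d'$ is the number of lifts of $u$ to the union $\Gamma'$ of the short arcs.
\end{lem}

\begin{proof}
Let $U$ be the set of vertices of degree $2q$. Call an edge \emph{inner} if both its ends are in $U$, and write the number of inner edges as $qp$, with $p$ real. Let $b$ be the number of arcs, other than inner edges, that are short or have an end in $U$.

We have $-\chi(\Gamma)=\sum\bigl(1-\frac1{\deg v}-\frac1{\deg v'}\bigr)$, summed over all arcs with ends $v,v'$. An inner edge contributes $1-1/q$. Any other arc contributes at least $1/3$, and at least $5/12$ if it has an end in $U$. Hence
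\begin{equation}\label{eq:curv}
-\chi(\Gamma)\ge(q-1)p+a/3+b/12.
\end{equation}
Counting ends of edges gives $|U|\le p+b$, and so $|V(\Gamma')|\le p+(L+1)b$.

We build $u$ two letters at a time. Let $S$ be the set of endpoints of the lifts to $\Gamma'$ of the word built so far. Initially $S=V(\Gamma')$. Some generator labels at most $p$ inner edges. Either it or its inverse is a reduced continuation of the current word; call this letter $y$.

All but at most $p$ vertices $v\in S$ satisfy $v\notin U$ or $vy\notin U$. From each such vertex, some reduced continuation of length two cannot be read. There are fewer than $4q^2$ continuations. So if $|S|>p$, one of them multiplies $|S|-p$ by at most $1-1/(4q^2)$.

After $O(\log L)$ rounds we reach $d'=|S|\le p+b/(12q)$. Together with \eqref{eq:curv}, this proves the lemma.
\end{proof}

From now on $L=\lceil\log^2t\rceil$, and $t$ is large. A reduced word is \emph{rich} in a set of $q$ generators if it contains every reduced word in them of length at most $c_q\log L$. We single out two types of cyclically reduced words $w$ of length $t$.

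\begin{description}
\item[Type I.] The word $w$ uses only $m$ generators, it is rich in them, and all its windows are single.
\item[Type II.] The word $w$ is spelled by a closed path that crosses every edge exactly twice in a connected core graph $\Delta$ of rank $m$. All branch vertices of $\Delta$ have degree $3$. Each of its $3m-3$ arcs has length at least $\sqrt t$ and is rich in all $k$ generators. Distinct reduced paths of length $L$ in $\Delta$ spell distinct words.
\end{description}

\begin{lem}\label{lem:types}
A word of either type has $\pi(w)=m$ and $\spi(w)=m-1$.
\end{lem}

\begin{proof}
A word of type I contains all reduced words of length two in its generators, so it is not primitive in $\F_m$, by Whitehead's cut vertex lemma. A word of type II vanishes in $H_1(\Delta;\mathbb Z/2)$, so it is not primitive in $\pi_1(\Delta)$. In both cases $\pi(w)\le m$. By \eqref{eq:sandwich}, it remains to show that every $w$-diagram satisfies $-\chi(\Gamma)\ge(m-1)d$.

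For type I, the graph $\Gamma$ uses only $m$ generators. By Claim \ref{claim:single}, it has no long arcs and no circle components. Apply Lemma \ref{lem:test} with $q=m$. Since $w$ contains $u$, we have $d'\ge d$, as required.

For type II, the path $w$ takes each of the three turns at a branch vertex of $\Delta$ exactly once. Matching windows trace the same path in $\Delta$, up to direction. Hence a window that turns at a branch vertex of $\Delta$ is single.

By Claim \ref{claim:single}, this has two consequences. First, $\Gamma$ has no circle components. Second, let $\xi$ be a long arc of $\Gamma$. Its label is spelled by a unique path $\hat\xi$ in $\Delta$, and $\hat\xi$ lies inside one arc of $\Delta$.

Apply Lemma \ref{lem:test} with $q=k$. For each arc $\alpha$ of $\Delta$, fix one of its two occurrences in $C_w$, and consider the $d$ lifts of this occurrence in the diagram. As $\alpha$ is rich, at most $d'$ of them lie in $\Gamma'$. Each of the others runs through a long arc $\xi$ with $\hat\xi\subseteq\alpha$.

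Two of these lifts cannot run through the same $\xi$. They would do so at the same positions of $C_w$, namely those prescribed by $\hat\xi$, contrary to injectivity on fibers. Therefore $a\ge(3m-3)(d-d')$, and
\[
-\chi(\Gamma)\ge(k-1)d'+(m-1)(d-d')\ge(m-1)d.\qedhere
\]
\end{proof}

The last lemma refines the count in \cite[Prop.~4.3]{Pud15}. Trivalent graphs dominate in a similar way when words are counted by commutator length \cite{Park19,ES23}.

\begin{lem}\label{lem:sharp}
Put $\Phi(t)=t^{3m-3}(2k-1)^{t/2}+(2m-1)^t$. The number of cyclically reduced words of length $t$ with $\pi=m$ that are of neither type is $o(\Phi(t))$. For large even $t$, the number of words of type I or II is of order $\Phi(t)$.
\end{lem}

\begin{proof}
We use two standard facts about boundedly many independent uniform reduced words, of lengths between $\sqrt t$ and $t$, in at least two generators. Both hold with probability tending to $1$.
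\begin{itemize}
\item No two subwords of length $\lfloor L/3\rfloor$ at different places are equal or inverse. For a given pair of places the probability is $O(3^{-L/3})$, and there are $O(t^2)$ pairs.
\item Every word is rich. There are $(\log t)^{O(1)}$ required subwords, and each has conditional probability at least $(\log t)^{-O(1)}$ of appearing in each of $t^{1/3}$ disjoint places.
\end{itemize}
Both facts survive conditioning on an event whose probability is bounded below. We use two such events: that a word is cyclically reduced, and that words written on the arcs of a trivalent graph define an immersion.

By \cite[Lemma~4.1]{Pud15}, a cyclically reduced $w$ with $\pi(w)=m$ is spelled by a closed path that crosses every edge at least twice in a connected core graph $\Delta$ of rank $m$. If $\Delta$ has one vertex, then $w$ uses only $m$ generators. The number of cyclically reduced words of length $t$ in $m$ generators is of order $(2m-1)^t$, and by the two facts almost all of them are of type I.

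Suppose that $\Delta$ has more than one vertex. Its degrees are at most $2m$, and a vertex of degree $2m$ must be its only branch vertex. So every directed edge has at most $\theta^2=(2m-1)^2-1$ reduced continuations of length two.

Fix the topological type of $\Delta$, with $e\le3m-3$ arcs, and fix $x=t-2|E(\Delta)|\ge0$. There are $O(t^{e-1})$ choices for the lengths of the arcs, and $O((2k-1)^{(t-x)/2})$ choices for the labels. Designate two passages through each arc. The closed path is determined by the cyclic order and directions of these $2e$ passages, by connecting paths of total length $x$, and by a starting point. In all, there are
\begin{equation}\label{eq:count}
O\bigl(t^{e}(x+1)^{2e}\,\theta^{x}\,(2k-1)^{(t-x)/2}\bigr)
\end{equation}
choices. If $x>0$, then some arc is crossed at least three times and so has length at most $x$. In that case $t^e$ can be replaced by $xt^{e-1}$.

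If $\theta\ge\sqrt{2k-1}$, the sum of \eqref{eq:count} over $x$ is $o((2m-1)^t)$. Also $\Phi(t)$ is of order $(2m-1)^t$, so we are done. If $\theta<\sqrt{2k-1}$, the terms with $x>0$ or $e<3m-3$ sum to $O(t^{3m-4}(2k-1)^{t/2})$.

There remain the trivalent graphs with $x=0$. There are finitely many patterns, each consisting of a trivalent graph and a reduced cyclic path that crosses every arc twice. At least one pattern exists: attach loops to the $m$ leaves of a tree whose other vertices are trivalent, walk around the tree, and run twice around each loop. For each pattern and even $t$, the number of choices of lengths, labels and starting point is of order $t^{3m-3}(2k-1)^{t/2}$.

For almost all these choices, every arc has length at least $\sqrt t$. Two distinct reduced paths of length $L$ with the same label would then contain distinct subpaths of length $\lfloor L/3\rfloor$, lying inside arcs, with the same label. So by the two facts, almost all choices give words of type II.

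Finally, a word of type II determines $\Delta$, which is obtained from $C_w$ by identifying matching windows. It therefore arises from boundedly many of these choices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:typical}]
Both $\pi$ and $\spi$ are invariant under conjugation. Each cyclically reduced word of length $1\le j\le t$ is the cyclic reduction of exactly $(2k-1)^{\lfloor(t-j)/2\rfloor}$ words of length at most $t$.

The ratio $\Phi(j+1)/\Phi(j)$ is bounded, and $\sum_j\Phi(j)(2k-1)^{-j/2}$ diverges. Summing Lemma \ref{lem:sharp} over $j\le t$ therefore shows that almost every word with $|w|\le t$ and $\pi(w)=m$ has a cyclic reduction of type I or II. Now apply Lemma \ref{lem:types}.
\end{proof}

\section{Open Questions}

\begin{itemize}
\item For an integer $2\le m\le k-1$, what is the growth rate of $\{w\in\F_k:\spi(w)<m\}$? Theorem \ref{thm:bouquet} places it between two consecutive steps. It does not control words whose value of $\spi$ approaches $m$ as their length grows. We expect the lower step to be the answer.
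\item What is the growth rate of the set of all counterexamples to Wilton's conjecture?
\item Does Theorem \ref{thm:spectral} hold without signs, for the irreducible representations of $S_n$ with $r$ boxes outside the first row?
\end{itemize}

\end{document}
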